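# Metric Subregularity in Semialgebraic Problems with a Power Term

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $g$ be a proper lower semicontinuous semialgebraic function on $\mathbb R^n$, possibly nonconvex, nonsmooth and extended-valued, and let $\tau>0$. We prove that, for all but finitely many $q\in\,]0,2[$, the function $g+\frac{\tau}{q}\|\cdot\|_q^q$ has finitely many critical points and its limiting subdifferential is strongly metrically subregular at each of them. It also satisfies the Kurdyka–Łojasiewicz inequality with exponent $1/2$. For all but finitely many $q>2$, subregularity holds with the optimal Hölder exponent $1/(q-1)$. No genericity of the data, constraint qualification or second-order condition is assumed. The proof uses the Ax–Schanuel theorem, and the statement is false for globally subanalytic functions. For $q<2$, we extend the subregularity result to semialgebraic Nash games with $C^2$ coupling and univariate or piecewise affine nonsmooth terms.

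**Keywords** Metric subregularity · Generalized equation · $\ell_q$ regularization · Kurdyka–Łojasiewicz exponent · Ax–Schanuel theorem

**Mathematics Subject Classification** 90C31 · 49J53 · 14P10

## 1 Introduction

Metric subregularity of a generalized equation $0\in F(x)+f(x)$ means that the residual controls the distance to the solutions. It underlies constraint qualifications, stability results and rates of convergence (see, e.g., [2]), and it often holds where metric regularity fails. Maréchal [1] designed a coderivative test for this situation and verified it in a Cournot duopoly with nonsmooth costs. Other tests are given in [3,4]. Such tests are applied at a solution, which is usually unknown. One would like to know in advance that a model is metrically subregular at all of its solutions.

Without strong monotonicity, two kinds of answers are available. The first uses a special structure, such as polyhedrality [5] or the calculus of Kurdyka–Łojasiewicz (KL) exponents [6,7]. Semialgebraicity alone gives only Hölder estimates, and the KL exponent can be $3/4$ even in matrix factorization [7]. The second uses Sard-type theorems [8]. In particular, Drusvyatskiy, Ioffe and Lewis [9] proved that the subdifferential of a semialgebraic function becomes strongly regular at every critical point after a generic linear perturbation. This requires moving $n$ coefficients of the problem.

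In this article we show that a standard regularizer gives metric subregularity whatever the data are. Fix weights $\tau_1,\dots,\tau_n>0$ and set, for $q>0$,

$$R_q(x):=\frac1q\sum_{i=1}^n\tau_i|x_i|^q. \tag{1}$$

Our main result, Theorem 3.2, contains the following statement.

> *Let $g$ be proper, lower semicontinuous and semialgebraic. For all but finitely many $q\in\,]0,2[$, the function $g+R_q$ has finitely many critical points, its subdifferential is strongly metrically subregular at each of them, and it satisfies the KL inequality with exponent $1/2$.*

This applies, for instance, to matrix and tensor factorizations and to ReLU networks with squared loss, for every data set and under arbitrary closed semialgebraic constraints. The exponent $1/2$ is the usual hypothesis for linear convergence of descent methods [13,14]. Since the exceptional set is finite, every $q<2$ sufficiently close to $2$ is admissible. The exceptional set depends on $g$ and on the weights, so nothing is claimed for an exponent prescribed in advance.

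The closest results on $\ell_q$ regularization that we know concern $q<1$ and smooth losses. For least squares, linear convergence of the proximal gradient method is proved in [10,11] when its limit is a local minimizer. In [12], the KL property with exponent $1/2$ is reduced to the same property on the support of the critical point. Our theorem covers all semialgebraic losses and all critical points. It is not a consequence of generic metric regularity, because metric regularity can fail for every $q\in\,]0,2[$ (Example 3.2).

The proof has three steps. First, if subregularity fails for an irrational $q$, then $q-1$ is an eigenvalue of a kind of derivative of $\partial g$. Second, there are finitely many such eigenvalues at each point, so failure on an interval of exponents produces an algebraic relation between $x$, $x^{q-1}$ and $q$. Third, Ax's theorem [15] and a dimension count exclude this relation. The first two steps adapt ideas on characteristic exponents and asymptotic critical values from [18]. The third is inspired by the work of Zilber [16] and of Bays, Kirby and Wilkie [17] on power functions.

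Section 2 presents the tools. Section 3 contains the main results and examples showing their limits. Section 4 treats Nash games and Cournot oligopolies.

## 2 Spectra and Metric Subregularity

Norms are Euclidean. For $J\subset\{1,\dots,n\}$ we write $x_J:=(x_j)_{j\in J}$. Given $T:\mathbb R^n\rightrightarrows\mathbb R^n$, we denote its graph by $Gr(T)$, and by $\overline T$ the mapping whose graph is the closure of $Gr(T)$. We set $\operatorname{dist}(0,\emptyset)=+\infty$.

Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $x$. A vector $y$ is a Fréchet subgradient of $\psi$ at $x$ if $\psi(x')\ge\psi(x)+\langle y,x'-x\rangle+o(\|x'-x\|)$. The limiting subdifferential $\partial\psi(x)$ consists of the limits of Fréchet subgradients at points $x^k$ with $(x^k,\psi(x^k))\to(x,\psi(x))$. The point $x$ is critical if $0\in\partial\psi(x)$.

We define $h_q:\mathbb R^n\to\mathbb R^n$ and $\gamma_q$ by

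$$h_q(x)_i:=\begin{cases}\tau_i\operatorname{sgn}(x_i)|x_i|^{q-1}&\text{if }x_i\ne0,\\0&\text{if }x_i=0,\end{cases}\qquad \gamma_q:=\max\{1,q-1\}.$$

Thus $h_q=\nabla R_q$ when $q>1$.

**Definition 2.1** Let $\gamma\ge1$. We say that $T$ is *$\gamma$-nondegenerate* at $\bar x\in\mathbb R^n$ if there exists $\kappa>0$ such that

$$\|x-\bar x\|^\gamma\le\kappa\operatorname{dist}(0,T(x))\quad\text{for all }x\text{ near }\bar x. \tag{2}$$

When $0\in T(\bar x)$ and $\gamma=1$, this is *strong metric subregularity* at $(\bar x,0)$. Equivalently, $\bar x$ is isolated in $T^{-1}(0)$ and $T$ is metrically subregular there, that is, $\operatorname{dist}(x,T^{-1}(0))\le\kappa\operatorname{dist}(0,T(x))$ near $\bar x$. We do not require $0\in T(\bar x)$, because our graphs need not be closed. Property (2) passes from $T$ to every mapping whose graph is contained in $Gr(\overline T)$.

Throughout, *definable* means definable, with parameters, in the real exponential field, which is o-minimal [19]. Semialgebraic sets and the map $(x,q)\mapsto h_q(x)$ are definable. We use the following known facts; see [20–22] for (F1)–(F3).

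**(F1)** Definable sets, and semialgebraic sets, are stable under first-order formulas. An infinite definable subset of $\mathbb R$ contains an open interval. A discrete definable set is finite. The finite members of a definable family have bounded cardinality.

**(F2)** A definable (resp. semialgebraic) family of nonempty sets has a definable (resp. semialgebraic) selection. A definable function of one variable is piecewise analytic and monotone, so it has one-sided limits in $[-\infty,+\infty]$. Hence a definable curve $z\neq0$ tending to $0$ can be parametrized by $r=\|z\|$. By l'Hôpital's rule, $z'(r)$ and $z(r)/r$ then tend to the same unit vector.

**(F3)** A semialgebraic set has a finite partition into semialgebraic analytic manifolds on which finitely many given semialgebraic functions are analytic and of constant sign. Its dimension equals that of its Zariski closure, and is preserved by semialgebraic maps with finite fibers.

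**(F4)** (Puiseux's theorem; see [23] for the version with a parameter.) If $\phi$ is semialgebraic and does not vanish on $]0,\varepsilon_0[$, there are $a\ne0$ and a rational number $\beta=:\operatorname{ord}\phi$ such that $\phi(\varepsilon)\sim a\varepsilon^\beta$ and $\varepsilon\phi'(\varepsilon)/\phi(\varepsilon)\to\beta$ as $\varepsilon\to0$. If $\Delta$ is an open interval and $\phi$ is bounded and semialgebraic on $\Delta\times\,]0,1[$, there are an open subinterval $\Delta'$, an integer $N\geq1$ and $\rho_0>0$ such that $\phi(\lambda,\rho^N)$ extends analytically from $\rho>0$ to $\Delta'\times\,]-\rho_0,\rho_0[$.

**(F5)** (Ax [15, Theorem 3].) Let $y_1,\dots,y_d$, with $d\ge1$, be real analytic functions on an open interval which are linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})\ge d+1.$$

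We need only one property of subdifferentials, the chain rule along curves. The next definition and lemma follow [24,25].

**Definition 2.2** A semialgebraic mapping $G:\mathbb R^n\rightrightarrows\mathbb R^n$ is *gradient-like* if there exists a semialgebraic function $g:\operatorname{dom}G\to\mathbb R$, called a potential, such that every definable curve $(x(t),v(t))$ in $Gr(G)$ satisfies

$$(g\circ x)'(t)=\langle v(t),x'(t)\rangle\quad\text{for all but finitely many }t. \tag{3}$$

This class is stable under translation of the graph, Cartesian products and addition of a symmetric linear map.

**Lemma 2.1** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be semialgebraic. Partition $\operatorname{dom}g$ into finitely many semialgebraic $C^1$ manifolds $M$ on which $g$ is $C^1$ and every coordinate has constant sign. Define*

$$G(x):=\nabla(g|_M)(x)+(T_xM)^\perp\quad(x\in M), \tag{4}$$

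*and $G(x):=\emptyset$ outside $\operatorname{dom}g$. Then $G$ is gradient-like, and $\partial(g+R_q)\subset\overline{G+h_q}$ for every $q>0$.*

*Proof* Outside finitely many parameters, a definable curve is locally $C^1$ and locally contained in one manifold $M$. This gives (3). The restriction of $R_q$ to $M$ is $C^1$, with differential $\langle h_q(x),\cdot\rangle$. A Fréchet subgradient of $g+R_q$ at $x\in M$ agrees on $T_xM$ with the differential of $(g+R_q)|_M$, so it belongs to $G(x)+h_q(x)$. We conclude by taking limits. □

We now introduce the object used in our sufficient condition. As in [1], only sequences which leave the reference point are considered.

**Definition 2.3** Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and $\bar x,\bar v\in\mathbb R^n$. Let $J\subset\{1,\dots,n\}$ be nonempty, with complement $I$, and let $Q$ be a positive diagonal matrix indexed by $J$. The *spectrum* $\Lambda_F(\bar x,\bar v,J,Q)$ is the set of $\lambda\in\mathbb R$ for which there exist $(\bar x+z^k,\bar v+w^k)\in Gr(F)$ with $z^k\to0$, $z^k_J\ne0$ and

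$$w^k_J+\lambda Qz^k_J=o(\|z^k_J\|),\qquad z^k_iw^k_i=o(\|z^k_J\|^2)\quad(i\in I). \tag{5}$$

The *restricted spectrum* $\Lambda^0_F(\bar x,\bar v,J,Q)$ is obtained by also requiring $z_I^k=o(\|z_J^k\|)$.

When $I=\emptyset$, these are the numbers $\lambda$ such that $(u,-\lambda Qu)$ is tangent to $Gr(F)$ at $(\bar x,\bar v)$ for some $u\ne0$. The set $I$ will index the zero coordinates of $\bar x$, where $h_q$ is singular. Note that $w_I^k$ may be unbounded. If $F$ is semialgebraic, then both spectra form semialgebraic families in $(\bar x,\bar v,Q)$.

The next two lemmas are used in the proof of Theorem 3.1.

**Lemma 2.2** *Every spectrum of a gradient-like mapping $G$ is finite.*

*Proof* We may assume that $\bar x=\bar v=0$. Let $g$ be a potential, and suppose that the spectrum contains a bounded open interval $\Delta$. By (F2), there is a semialgebraic map $(z,w):\Delta\times\,]0,1[\,\to Gr(G)$ which satisfies, at each $(\lambda,\varepsilon)$,

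$$z_J\ne0,\quad\|z\|<\varepsilon,\quad\|w_J+\lambda Qz_J\|\le\varepsilon\|z_J\|,\quad|\mu_i|\le\varepsilon\|z_J\|^2\quad(i\in I),$$

where $\mu_i:=z_iw_i$.

Apply (F4) to the bounded functions $z$, $w_J$ and $\mu_i$. After shrinking $\Delta$ and substituting $\varepsilon=\rho^N$, they are analytic on $\Delta\times\,]-\rho_0,\rho_0[$. After shrinking again, each $z_i$ is either identically zero or a power of $\rho$ times a nonvanishing analytic function. Hence there are an integer $k\ge1$ and a nonvanishing analytic vector $u(\lambda)$ such that

$$z_J=\rho^ku+O(\rho^{k+1}),\qquad w_J=-\lambda\rho^kQu+O(\rho^{k+1}),\qquad\mu_i=O(\rho^{2k+1}).$$

In this proof, $O(\rho^j)$ denotes $\rho^j$ times an analytic function, so these expansions can be differentiated.

For $\rho>0$, consider the differential form

$$\alpha:=\langle w,dz\rangle=\langle w_J,dz_J\rangle+\sum_{i\in I,\ z_i\not\equiv0}\mu_i\frac{dz_i}{z_i}=\alpha_1\,d\lambda+\alpha_2\,d\rho .$$

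Each $dz_i/z_i$ is a constant multiple of $d\rho/\rho$ plus a form which is analytic up to $\rho=0$. With $\varphi(\lambda):=\langle Qu(\lambda),u(\lambda)\rangle>0$, we obtain

$$\alpha_1=-\tfrac12\lambda\varphi'\rho^{2k}+O(\rho^{2k+1}),\qquad\alpha_2=-k\lambda\varphi\rho^{2k-1}+O(\rho^{2k}).$$

The semialgebraic function $g\circ z$ is $C^2$ on a dense open subset of $\Delta\times\,]0,\rho_0[$. Applying (3) along the coordinate lines gives $\alpha=d(g\circ z)$ on this subset. Therefore $\partial_\rho\alpha_1=\partial_\lambda\alpha_2$ there, and everywhere by continuity. Comparing the coefficients of $\rho^{2k-1}$ yields $-k\lambda\varphi'=-k\varphi-k\lambda\varphi'$. This contradicts $\varphi>0$. □

In the following lemma, products, quotients, powers and logarithms of vectors are taken componentwise.

**Lemma 2.3** *Let $\Sigma\subset\,]0,+\infty[^{2k}\times\mathbb R$ be semialgebraic, and let $W$ be its projection on the first $2k$ coordinates. Suppose that this projection has finite fibers, and that there is an analytic map $\xi$ on an open interval such that*

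$$(\xi(s),\xi(s)^s,s)\in\Sigma\quad\text{for all }s.$$

*Then $W$ contains a nonempty $C^1$ manifold $M$ with the following property: for every $(\bar\xi,\bar\eta)\in M$ and every $\lambda\in\mathbb R$, there is $a\in\mathbb R^k\setminus\{0\}$ such that $(\bar\xi a,\lambda\bar\eta a)$ is tangent to $M$ at $(\bar\xi,\bar\eta)$.*

*Proof* Set $\eta(s):=\xi(s)^s$, $\ell:=\log\xi$ and $y:=(\ell,s\ell)=\log(\xi,\eta)$. Since the fibers are finite, $y$ is not constant. Let $d\ge1$ be the dimension of the $\mathbb Q$-span of its components modulo constants. There are an integer matrix $(A\ B)$ with $2k-d$ independent rows and a real vector $c$ such that

$$(A+sB)\,\ell(s)=c\quad\text{for all }s. \tag{6}$$

The space $L:=\ker(A\ B)\subset\mathbb R^{2k}$ has dimension $d$. Let $e$ be the dimension of the kernel of $A+sB$ over the field $\mathbb R(s)$. If $d=2k$, there are no rows and $e=k$.

By (6), the components of $\ell$ generate a field of transcendence degree at most $e$ over $\mathbb R(s)$. By (F5),

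$$d+1\le\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi,\eta,s,\ell)\le\operatorname{trdeg}_{\mathbb R}\mathbb R(\xi,\eta,s)+e. \tag{7}$$

Let $\Sigma'$ be the set of $(\xi',\eta',\lambda)\in\Sigma$ with $A\log\xi'+B\log\eta'=c$. It is semialgebraic, since exponentiation turns these conditions into monomial equations. It contains the curve $(\xi,\eta,s)$, so its Zariski closure has dimension at least $d+1-e$ by (7). By (F3), the projection of $\Sigma'$ contains a nonempty manifold $M\subset W$ of dimension at least $d+1-e$.

Fix $(\bar\xi,\bar\eta)\in M$ and $\lambda\in\mathbb R$. Since $\log M$ lies in a translate of $L$, the space

$$V:=\{(u/\bar\xi,w/\bar\eta):(u,w)\in T_{(\bar\xi,\bar\eta)}M\}$$

is contained in $L$. So is $V_\lambda:=\{(a,\lambda a):(A+\lambda B)a=0\}$. The rank of a polynomial matrix cannot increase under specialization, so $\dim V_\lambda\ge e$. Thus $\dim V+\dim V_\lambda>\dim L$, and $V\cap V_\lambda\ne\{0\}$. □

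## 3 Metric Subregularity in a Generalized Equation with a Power Term

In this section we study the generalized equation

$$0\in F(x)+h_q(x),\qquad F:=G+f. \tag{8}$$

Here $G$ is gradient-like, and $f:\Omega\to\mathbb R^n$ is semialgebraic and $C^1$ on an open semialgebraic set $\Omega$. We set $F(x):=\emptyset$ outside $\Omega$. The first lemma relates degeneracy to the spectra of $F$.

**Lemma 3.1** *Let $q>0$ be irrational, and suppose that $q<2$ or $f=0$. Suppose that $F+h_q$ is not $\gamma_q$-nondegenerate at $\bar x\in\Omega$. Then $J:=\{j:\bar x_j\ne0\}$ is nonempty and*

$$q-1\in\Lambda_F(\bar x,-h_q(\bar x),J,Q),\qquad Q:=\operatorname{diag}(\tau_j|\bar x_j|^{q-2})_{j\in J}. \tag{9}$$

*If $q<2$, then (9) holds with $\Lambda_F^0$ in place of $\Lambda_F$.*

*Proof* Write $\gamma=\gamma_q$ and let $I$ be the complement of $J$. By (F2), there is a definable curve $(z(r),y(r))$ such that, as $r\to0$,

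$$\|z\|=r,\qquad y\in F(\bar x+z)+h_q(\bar x+z),\qquad y=o(r^\gamma).$$

Let $z^I\in\mathbb R^n$ be obtained from $z$ by replacing the coordinates in $J$ with zeros, and set $m:=\sum_{i\in I}\tau_i|z_i|^q$. Since $\gamma+1=\max\{2,q\}$, we have

$$r^{\gamma+1}=O(m+\|z_J\|^2). \tag{10}$$

We claim that

$$z_J\ne0\ \text{ for small }r,\qquad m=o(\|z_J\|^2). \tag{11}$$

Suppose not. Then the definable function $m/(m+\|z_J\|^2)$ has a positive limit. Hence $m>0$, $\|z_J\|^2=O(m)$ and $r^{\gamma+1}=O(m)$. The next three steps show that $q$ is rational.

*Step 1: absorbing the smooth terms.* Set

$$D:=f(\bar x+z)-f(\bar x)+h_q(\bar x+z)-h_q(\bar x)-h_q(z^I).$$

There is a symmetric matrix $S$ such that $D=Sz+o(r^\gamma)$. Indeed, if $q<2$, then $D=O(r)$, and we take any symmetric $S$ which maps the unit vector $\lim z/r$ to $\lim D/r$. If $q>2$, then $f=0$, and we take for $S$ the matrix $(q-1)Q$ completed by zeros. In this case the remainder is $O(\|z_J\|^2)=O(m)=O(r^q)$.

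The mapping $\tilde G(z):=G(\bar x+z)+f(\bar x)+h_q(\bar x)+Sz$ is gradient-like. Along our curve, it contains the vector

$$\omega:=y-D+Sz-h_q(z^I)=-h_q(z^I)+o(r^\gamma). \tag{12}$$

*Step 2: limits along the curve.* Let $\tilde g$ be a potential of $\tilde G$. For small $r$, each $z_i$ is identically zero or never zero. Therefore (3) and (12) give

$$\frac{d}{dr}\Big(\tilde g(z)+\frac mq\Big)=\langle\omega+h_q(z^I),z'\rangle=o(r^\gamma).$$

After adding a constant to $\tilde g$, integration gives

$$\tilde g(z)=-m/q+o(r^{\gamma+1})=-(1+o(1))\,m/q.$$

By (12), $z_i\omega_i=-\tau_i|z_i|^q+o(m)$ for $i\in I$, and $z_j\omega_j=o(m)$ for $j\in J$. Consequently $\tilde g(z)\ne0$, $z_I\ne0$, and

$$z\to0,\qquad\frac{z_i\omega_i}{\tilde g(z)}\to\theta_i\quad(1\le i\le n),\qquad\frac{|z_i|}{\|z_I\|}\to c_i\quad(i\in I), \tag{13}$$

where $\theta_j=0$ for $j\in J$ and $\theta_i=q\lim\tau_i|z_i|^q/m$ for $i\in I$. In particular, $\sum_i\theta_i=q$. Since $m$ is comparable to $\|z_I\|^q$, we have $c_i>0$ whenever $\theta_i\ne0$.

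*Step 3: passing to a semialgebraic curve.* All the expressions in (13) are semialgebraic functions of $(z,\omega)\in Gr(\tilde G)$. For every $\varepsilon>0$, there are points of this graph where they are defined and within $\varepsilon$ of their limits. By (F2), there is a *semialgebraic* curve $(\hat z(\varepsilon),\hat\omega(\varepsilon))$ in $Gr(\tilde G)$ along which (13) also holds. By (3),

$$\frac{\varepsilon(\tilde g\circ\hat z)'}{\tilde g\circ\hat z}=\sum_{\hat z_i\not\equiv0}\frac{\hat z_i\hat\omega_i}{\tilde g\circ\hat z}\cdot\frac{\varepsilon\hat z_i'}{\hat z_i}.$$

The number $\beta:=\operatorname{ord}\|\hat z_I\|$ is rational and positive. If $\theta_i\ne0$, then $c_i>0$, so $\operatorname{ord}\hat z_i=\beta$. Letting $\varepsilon\to0$ and using (F4), we obtain $\operatorname{ord}(\tilde g\circ\hat z)=q\beta$. Hence $q$ is rational. This contradiction proves (11).

To conclude, set $w:=y-h_q(\bar x+z)+h_q(\bar x)$, so that $-h_q(\bar x)+w\in F(\bar x+z)$. By (10) and (11), we have $r\|y\|=o(\|z_J\|^2)$, and therefore $y=o(\|z_J\|)$. It follows that

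$$w_J+(q-1)Qz_J=y_J+O(\|z_J\|^2)=o(\|z_J\|),$$
$$z_iw_i=z_iy_i-\tau_i|z_i|^q=o(\|z_J\|^2)\quad(i\in I).$$

This proves (9). If $q<2$, then (11) also gives $\|z_I\|=O(m^{1/q})=o(\|z_J\|)$. □

**Theorem 3.1** *Let $G$ be gradient-like.*

*(a) For all but finitely many $q>0$, the mapping $G+h_q$ is $\gamma_q$-nondegenerate at every point of $\mathbb R^n$.*

*(b) Let $F=G+f$ be as in (8), and suppose that every restricted spectrum $\Lambda_F^0(\bar x,\bar v,J,Q)$ with $\bar x\in\Omega$ is finite. Then, for all but finitely many $q\in\,]0,2[$, the mapping $F+h_q$ is $1$-nondegenerate at every point of $\Omega$.*

*Proof* We treat both cases together. In case (a), take $f=0$, $\Omega=\mathbb R^n$ and $\Lambda^*=\Lambda_F$. In case (b), take $\Lambda^*=\Lambda_F^0$ and restrict $q$ to $]0,2[$. All the sets $\Lambda^*$ with $\bar x\in\Omega$ are finite, by Lemma 2.2 or by assumption.

The set of exponents for which the conclusion fails is definable. Suppose that it is infinite, so that it contains an interval. Consider the set of $q$ for which some $\bar x\in\Omega\setminus\{0\}$ satisfies (9) with $\Lambda^*$. It is definable and, by Lemma 3.1, it contains the irrational points of that interval. Hence it also contains an interval.

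Write $s=q-1$. By (F2), on a smaller open interval we can select such a point $\bar x(s)$ analytically, with constant support $J\ne\emptyset$ and constant signs $\sigma_j$, $j\in J$. Let $I$ be the complement of $J$. For $\xi,\eta\in\,]0,+\infty[^J$, define $X(\xi),Y(\eta)\in\mathbb R^n$ by

$$X(\xi)_j:=\sigma_j\xi_j,\quad Y(\eta)_j:=-\sigma_j\tau_j\eta_j\quad(j\in J),\qquad X(\xi)_I=Y(\eta)_I:=0.$$

Set $Q(\xi,\eta):=\operatorname{diag}(\tau_j\eta_j/\xi_j)_{j\in J}$ and

$$\Sigma:=\big\{(\xi,\eta,\lambda):X(\xi)\in\Omega,\ \lambda\in\Lambda^*(X(\xi),Y(\eta),J,Q(\xi,\eta))\big\}.$$

This set is semialgebraic, and its projection on the variables $(\xi,\eta)$ has finite fibers. Let $W$ be the image of this projection. With $\xi_j(s):=|\bar x_j(s)|$, relation (9) says that $(\xi(s),\xi(s)^s,s)\in\Sigma$.

Let $M\subset W$ be given by Lemma 2.3, and fix $(\bar\xi,\bar\eta)\in M$. We show that the fiber of $\Sigma$ over this point is all of $\mathbb R$, which is a contradiction.

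Let $\lambda\in\mathbb R$. There are $a\ne0$ and a curve $(\xi^t,\eta^t)$ in $W$ with

$$\xi^t_j=\bar\xi_j+t\bar\xi_ja_j+o(t),\qquad\eta^t_j=\bar\eta_j+t\lambda\bar\eta_ja_j+o(t).$$

For each small $t>0$, the fiber of $\Sigma$ over $(\xi^t,\eta^t)$ is nonempty. By Definition 2.3, there is $(x^t,v^t)\in Gr(F)$ such that

$$\|x^t-X(\xi^t)\|\le t^3,\qquad\|v^t_J-Y(\eta^t)_J\|\le t^3,\qquad|x_i^tv_i^t|\le t^3\quad(i\in I).$$

Set $z:=x^t-X(\bar\xi)$ and $w:=v^t-Y(\bar\eta)$. For $j\in J$,

$$z_j=t\sigma_j\bar\xi_ja_j+o(t),\qquad w_j=-t\lambda\sigma_j\tau_j\bar\eta_ja_j+o(t).$$

Thus $\|z_J\|$ is comparable to $t$, and $w_J+\lambda Q(\bar\xi,\bar\eta)z_J=o(t)$. For $i\in I$, both $z_i$ and $z_iw_i$ are $O(t^3)$. Hence $\lambda$ belongs to the restricted spectrum, and $(\bar\xi,\bar\eta,\lambda)\in\Sigma$. □

We can now prove the main result.

**Theorem 3.2** *Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and semialgebraic. Fix weights $\tau_i>0$ and set $\psi_q:=g+R_q$. There is a finite set $E\subset\,]0,+\infty[$ such that the following statements hold for every positive $q\notin E$, with $\gamma=\max\{1,q-1\}$.*

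1. *The function $\psi_q$ has finitely many critical points. For each of them, say $\bar x$, there is $\kappa>0$ such that*
$$\|x-\bar x\|^\gamma\le\kappa\operatorname{dist}(0,\partial\psi_q(x))\quad\text{for all }x\text{ near }\bar x.$$
2. *For every $\bar x\in\operatorname{dom}g$, there are $C,\delta>0$ such that*
$$|\psi_q(x)-\psi_q(\bar x)|^{\gamma/(\gamma+1)}\le C\operatorname{dist}(0,\partial\psi_q(x))$$
*whenever $\|x-\bar x\|<\delta$ and $|\psi_q(x)-\psi_q(\bar x)|<\delta$.*
3. *For every local minimizer $\bar x\in\operatorname{dom}g$ of $\psi_q$, there is $c>0$ such that $\psi_q(x)\ge\psi_q(\bar x)+c\|x-\bar x\|^{\gamma+1}$ near $\bar x$.*

*If $g$ ranges over a semialgebraic family, then the cardinality of $E$ and the number of critical points are bounded independently of the member of the family, of the weights and of $q\notin E$.*

*Proof* Let $E$ be the set of $q$ such that $\partial\psi_q$ fails to be $\gamma_q$-nondegenerate at some point of $\mathbb R^n$. It is finite by Lemma 2.1 and Theorem 3.1(a). For $q\notin E$, the critical set is definable and discrete, hence finite. This proves statement 1. The sets $E$ and the critical sets form definable families, so the uniform bounds follow from (F1).

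Statements 2 and 3 follow by standard arguments (compare [27]), which we include. Write $\psi=\psi_q$.

By the definition of $\partial\psi$, it suffices to prove statement 2 for Fréchet subgradients. If it fails, (F2) gives a definable curve $x(r)$, with $\|x(r)-\bar x\|=r$, and a definable choice of Fréchet subgradients $y(r)$ at $x(r)$, such that

$$0\ne\psi(x(r))-\psi(\bar x)\to0,\qquad\|y(r)\|^{1+1/\gamma}=o(|\psi(x(r))-\psi(\bar x)|).$$

For small $r$, the function $\|y\|$ is nondecreasing, $\|x'\|\le2$, and $(\psi\circ x)'=\langle y,x'\rangle$. Integrating and using (2), we obtain

$$|\psi(x(r))-\psi(\bar x)|\le2r\|y(r)\|\le2\kappa^{1/\gamma}\|y(r)\|^{1+1/\gamma},$$

a contradiction.

If statement 3 fails, there are $x^k$ with $0<r_k:=\|x^k-\bar x\|\to0$ and $\psi(x^k)\le\psi(\bar x)+r_k^{\gamma+1}/k$. Apply Ekeland's principle on a closed ball centered at $\bar x$ on which $\bar x$ minimizes $\psi$. For large $k$, it gives $\tilde x^k$ with $\|\tilde x^k-x^k\|\le r_k/2$ and $\operatorname{dist}(0,\partial\psi(\tilde x^k))\le2r_k^\gamma/k$. Since $\|\tilde x^k-\bar x\|\ge r_k/2$, this contradicts (2). □

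For $q>2$, the case $g=0$ shows that the exponents in Theorem 3.2 are optimal. The following examples show the other limits of the two theorems. Unless stated otherwise, all weights equal $1$.

*Example 3.1* The assumption on the spectra in Theorem 3.1(b) cannot be dropped. We use the fact that a nonsymmetric matrix can have a continuum of eigenvalues relative to the Lorentz cone [26]. Let $K:=\{u\in\mathbb R^3:\|(u_1,u_2)\|\le u_3\}$ and $\bar x:=(1,1,1)$. Let $G$ be the normal cone mapping of $\bar x+K$, and set

$$f(x):=-\bar x+A(x-\bar x),\qquad Au:=2(-u_1,-u_2,u_3-u_1).$$

For $s=q-1\in\,]-1,1[$ and $u=(s,\sqrt{1-s^2},1)$, the vector

$$-(Au+su)=(2-s)(s,\sqrt{1-s^2},-1)$$

is normal to $K$ at $u$. Hence the residual of (8) at $\bar x+ru$ is $O(r^2)$. Strong metric subregularity fails at the solution $\bar x$ for every $q\in\,]0,2[$.

*Example 3.2* Subregularity cannot be replaced by regularity. Let $n=1$ and $g'(x)=2|x-1|-1$. For every $q\in\,]0,2[$, the derivative $\psi_q'$ vanishes at $1$ and is nonnegative nearby. It is therefore not metrically regular around $(1,0)$.

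Exceptional exponents also occur. Given $q_0\in\,]0,2[\,\setminus\{1\}$, let $g'(x)=-1-(q_0-1)(x-1)$. Then $\psi_{q_0}'$ has a double zero at $1$, so $q_0\in E$.

*Example 3.3* One cannot fix the exponent and vary a common weight instead. Fix $q=1+s\in\,]1,2]$, and let $g$ be the indicator function of the parabola

$$\{(1+t-st^2/2,\ 1-t-st^2/2):t\in\mathbb R\}.$$

For $\tau_1=\tau_2=\tau$, the restriction of $R_q$ to this parabola is

$$\tau\Big(\frac2q+\frac{s(2-s)(2s+1)}{12}\,t^4+O(t^6)\Big).$$

Thus metric subregularity fails at $(1,1)$ for every $\tau>0$. This includes Tikhonov regularization, which is the case $q=2$.

*Example 3.4* Theorem 3.2 is false for globally subanalytic functions. Let $x^0=(2,2)$, $q_0=3/2$ and

$$H(x,q):=R_q(x^0)-R_q(x)-(q-q_0)^2/2.$$

At $(x^0,q_0)$, we have $\partial_qH=0$, $\partial_q^2H=-1$ and $\nabla_x\partial_qH\ne0$. The equation $\partial_qH=0$ therefore defines an analytic function $\hat q(x)$ near $x^0$, with nonzero gradient. Let $g(x):=H(x,\hat q(x))$ on a small closed disc centered at $x^0$, and $g:=+\infty$ elsewhere. In the interior of the disc, $\nabla g(x)=-h_{\hat q(x)}(x)$. For every $q$ near $q_0$, the curve $\{\hat q=q\}$ consists of critical points of $\psi_q$.

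## 4 Application to Nash Games and Cournot Oligopolies

Consider a game with $N$ players. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ and solves

$$\min_{x^\nu}\ \theta_\nu(x)+g_\nu(x^\nu)+R_q^\nu(x^\nu),$$

where $x=(x^1,\dots,x^N)\in\mathbb R^n$ and $R_q^\nu$ collects the terms of (1) which involve $x^\nu$. We assume the following.

$(H_1)$ The functions $\theta_\nu$ are semialgebraic and $C^2$ on an open semialgebraic set $\Omega\subset\mathbb R^n$.

$(H_2)$ Each $g_\nu$ is proper, lower semicontinuous and semialgebraic. Moreover, either $n_\nu=1$ or $g_\nu$ is piecewise affine, in the sense that its domain has a finite partition into relatively open convex polyhedra on which it is affine.

Constraints are included in $g_\nu$. Set $f:=(\nabla_{x^\nu}\theta_\nu)_\nu$. Every Nash equilibrium in $\Omega$ solves

$$0\in\Phi_q(x):=f(x)+\prod_{\nu=1}^N\partial(g_\nu+R_q^\nu)(x^\nu). \tag{14}$$

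Let $G_\nu$ be the mapping (4) associated with $g_\nu$. In the piecewise affine case, we use a partition into relatively open convex polyhedra. The product $G:=\prod_\nu G_\nu$ is gradient-like, but $f$ need not be a gradient, so we must examine the spectra of $F:=G+f$.

**Lemma 4.1** *Under $(H_1)$ and $(H_2)$, every restricted spectrum $\Lambda_F^0(\bar x,\bar v,J,Q)$ with $\bar x\in\Omega$ is finite.*

*Proof* Let $\lambda$ belong to this set, with associated sequence $(z^k,w^k)$, and set $r_k:=\|z_J^k\|$. We may assume that $z_J^k/r_k\to u\ne0$. Define

$$p^k:=\bar v+w^k-f(\bar x+z^k)\in G(\bar x+z^k),\qquad\bar p:=\bar v-f(\bar x).$$

Let $A$ be the $J\times J$ block of $Df(\bar x)$. Since $z_I^k=o(r_k)$, relation (5) gives

$$(p^k-\bar p)_J/r_k\to\omega:=-(A+\lambda Q)u.$$

Let $J_\nu$ be the set of indices in $J$ which belong to player $\nu$, and discard the players with $J_\nu=\emptyset$. We claim that

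$$u_{J_\nu}\in U_\nu,\qquad\omega_{J_\nu}-b_\nu u_{J_\nu}\in U_\nu^\perp, \tag{15}$$

where the subspace $U_\nu\subset\mathbb R^{J_\nu}$ and the number $b_\nu$ belong to a finite list which does not depend on $\lambda$.

*Case 1: $n_\nu=1$ and $J_\nu=\{j\}$.* The vector $(u_j,\omega_j)$ is tangent at $(\bar x_j,\bar p_j)$ to the closure of $Gr(G_\nu)$. This is a semialgebraic set of dimension one, so its tangent cone is contained in finitely many lines. If $u_j=0$, take $U_\nu=\{0\}$ and $b_\nu=0$. Otherwise, take $U_\nu=\mathbb R$ and $b_\nu=\omega_j/u_j$, which is the slope of one of these lines.

*Case 2: $g_\nu$ is piecewise affine.* Along a subsequence, the points $(\bar x+z^k)^\nu$ lie in one polyhedron of the partition. Let $T$ be its direction space. Let $U_\nu$ be the set of vectors in $\mathbb R^{J_\nu}$ which belong to $T$ after completion by zeros. We have $(z^k)^\nu\in T$ and $z^k_I=o(r_k)$, so $u_{J_\nu}\in U_\nu$. For $a\in U_\nu$, formula (4) shows that $\langle p^k_{J_\nu},a\rangle$ does not depend on $k$. It therefore equals its limit $\langle\bar p_{J_\nu},a\rangle$. This gives (15) with $b_\nu=0$.

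Let $U:=\prod_\nu U_\nu$, let $\pi_U$ be the orthogonal projection on $U$, and let $B$ act as multiplication by $b_\nu$ on $\mathbb R^{J_\nu}$. By (15),

$$\det\big(\pi_U(A+B+\lambda Q)|_U\big)=0.$$

This is a polynomial equation in $\lambda$ with leading coefficient $\det(\pi_UQ|_U)>0$. There are finitely many pairs $(U,B)$, so there are finitely many values of $\lambda$. □

**Theorem 4.1** *Suppose that $(H_1)$ and $(H_2)$ hold. For all but finitely many $q\in\,]0,2[$, the generalized equation (14) has finitely many solutions in $\Omega$, and $\Phi_q$ is strongly metrically subregular at each of them.*

*Proof* By Lemma 2.1 and the continuity of $f$, we have $\Phi_q\subset\overline{F+h_q}$ on $\Omega$. Lemma 4.1 and Theorem 3.1(b) give strong metric subregularity. The solution set is then definable and discrete, hence finite. □

We finally consider a Cournot oligopoly in which firm $i$ solves

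$$\min_{0\le x_i\le M_i}\ c_i(x_i)+\frac{\tau_i}{q}x_i^q-x_iP(x_1+\dots+x_n).$$

Power terms in production costs are classical [28]; here the exponent is common to all firms.

**Corollary 4.1** *Let the functions $c_i:[0,M_i]\to\mathbb R$ be lower semicontinuous and semialgebraic, and let $P:\mathbb R\to\mathbb R$ be semialgebraic. Let $Z$ be a finite set outside which $P$ is $C^2$. For all but finitely many $q\in\,]0,2[$, there are finitely many equilibria with total output outside $Z$, and the mapping $\Phi_q$ of (14) is strongly metrically subregular at each of them.*

*Proof* Apply Theorem 4.1 with $\Omega=\{x:\sum_jx_j\notin Z\}$, $\theta_i(x)=-x_iP(\sum_jx_j)$, and $g_i$ equal to $c_i$ on $[0,M_i]$ and to $+\infty$ elsewhere. □

The restriction on the total output is needed. Take two firms with $c_i=0$, $\tau_i=1$, $M_i=2$ and $P(X)=\min\{5-X,11-4X\}$. For each $q\in\,]1,2[$, all points of the line $x_1+x_2=2$ near $(1,1)$ are equilibria.

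Theorem 4.2 of [1] treats the KKT system of a duopoly with convex piecewise $C^2$ costs, truncated affine demand and strict complementarity. It needs neither semialgebraicity nor a power term. Corollary 4.1 needs both, but allows any number of firms, nonlinear demand, and nonconvex or discontinuous costs, without strict complementarity.

## 5 Conclusions

Adding the power term (1) to a proper lower semicontinuous semialgebraic function makes its subdifferential strongly metrically subregular at every critical point, for all but finitely many exponents in $]0,2[$. For all but finitely many larger exponents, it gives the optimal Hölder estimate. For exponents below $2$, the same mechanism applies to games satisfying $(H_1)$ and $(H_2)$.

The proof bounds the number of exceptional exponents in a semialgebraic family, but it neither locates them nor estimates the constant $\kappa$. Effective versions of these statements, in particular an explicit interval of admissible exponents below $2$, are left open.

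## References

1. Maréchal, M.: Metric subregularity in generalized equations. J. Optim. Theory Appl. **176**, 541–558 (2018)
2. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, Dordrecht (2009)
3. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)
4. Gfrerer, H.: On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. Set-Valued Var. Anal. **21**, 151–176 (2013)
5. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
6. Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232 (2018)
7. Josz, C., Ouyang, W.: Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553 (2026)
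8. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
9. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
10. Hu, Y., Li, C., Meng, K., Qin, J., Yang, X.: Group sparse optimization via $\ell_{p,q}$ regularization. J. Mach. Learn. Res. **18**(30), 1–52 (2017)
11. Hu, Y., Li, C., Meng, K., Yang, X.: Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems. J. Global Optim. **79**, 853–883 (2021)
12. Wu, Y., Pan, S., Yang, X.: A regularized Newton method for $\ell_q$-norm composite optimization problems. SIAM J. Optim. **33**, 1676–1706 (2023)
13. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
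14. Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**, 874–900 (2015)
15. Ax, J.: On Schanuel's conjectures. Ann. Math. **93**, 252–268 (1971)
16. Zilber, B.: Exponential sums equations and the Schanuel conjecture. J. London Math. Soc. **65**, 27–44 (2002)
17. Bays, M., Kirby, J., Wilkie, A.J.: A Schanuel property for exponentially transcendental powers. Bull. London Math. Soc. **42**, 917–922 (2010)
18. Kurdyka, K., Mostowski, T., Parusiński, A.: Proof of the gradient conjecture of R. Thom. Ann. Math. **152**, 763–792 (2000)
19. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Am. Math. Soc. **9**, 1051–1094 (1996)
20. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56 (1994)
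21. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
22. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
23. Pawłucki, W.: Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. **32**, 555–560 (1984)
24. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572 (2007)
25. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. **188**, 19–51 (2021)
26. Seeger, A., Torki, M.: On eigenvalues induced by a cone constraint. Linear Algebra Appl. **372**, 181–206 (2003)
27. Drusvyatskiy, D., Ioffe, A.D.: Quadratic growth and critical point stability of semi-algebraic functions. Math. Program. **153**, 635–653 (2015)
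28. Murphy, F.H., Sherali, H.D., Soyster, A.L.: A mathematical programming approach for determining oligopolistic market equilibrium. Math. Program. **24**, 92–106 (1982)
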